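\documentclass[10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{proof}{{\bf Proof:}}{\hfill $\square$\par}
\newcommand{\cost}{{\rm cost}}
\newcommand{\size}{{\rm size}}
\newcommand{\Bs}{B^{\rm s}}

\begin{document}

\title{{\Large A Trichotomy for Hereditary Constraints on Shared Inputs in Minimum Input Link Selection for Structural Controllability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how to select a sparsest, a cheapest, or a cheapest $k$-sparse set of links from a prescribed input matrix so that a system is structurally controllable. Linear programming (LP) is known to solve these problems when no input is \emph{shared}, that is, when no input can actuate both a source strongly-connected component and a state outside it. We classify all hereditary constraints on the zero pattern of the shared inputs, leaving the state matrix and the other inputs arbitrary. Three families of submatrices decide the outcome: fork matrices, dense blocks, and staircases. If large fork matrices and large dense blocks are excluded, the problems are strongly polynomially solvable, and LP formulations of polynomial size exist. If large fork matrices and large staircases are excluded but all dense blocks are allowed, such formulations do not exist. Nevertheless, the sparsest selection can then be found in randomized polynomial time. So can the other two selections, provided the costs are polynomially bounded integers and the cost of a shared link depends only on the state it actuates. Under every remaining constraint, the sparsest selection is NP-hard. The randomized algorithm sums determinants over chains of violated Hall conditions. The exponent of its running time is linear in a parameter we call the fork rank, which is optimal up to a constant factor under the randomized exponential time hypothesis.
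\end{abstract}

\section{Introduction}

Structural controllability \cite{Lin,Dion} turns the placement of actuators in a large network into a problem on graphs \cite{Liu}. If the inputs are dedicated, or may be wired to the states without restriction, a sparsest input matrix can be found in polynomial time \cite{PKA1,Olshevsky}. The same is true of a cheapest one when the costs depend only on the actuated states \cite{PKA2}. In practice, each input can often reach only a prescribed set of states, and the designer must choose among the available input links.

This constrained problem is less well understood. Dey, Balachandran, and Chatterjee \cite{Dey} solved it for some classes of state matrices, gave a 2-approximation in general, and left its hardness open. Zhang, Xia, and Zhan \cite{ZXZ} kept the state matrix arbitrary and restricted the inputs instead. Their \emph{source-SCC grouped input constraint} says that an input which can actuate a source strongly-connected component (SCC) can actuate nothing outside that SCC. Under this constraint they solved three selection problems in strongly polynomial time, by proving total unimodularity (TU) of the linear programming (LP) relaxations. They also observed that all nontrivial polynomial cases known to them were related to TU. Two neighboring problems are NP-hard: selecting state links together with input links \cite{ZZ}, and selecting whole inputs \cite{PKA3}. For the latter, TU again yields polynomial cases \cite{Zhang2}.

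We call an input \emph{shared} if it violates the grouped input constraint. Such inputs arise, for instance, when one transmitter covers agents in several autonomous clusters. The work \cite{ZXZ} leads to two questions. Which patterns of shared inputs keep the selection problems tractable? And does tractability end where the LP-based method ends?

In this paper, we answer both questions for every \emph{hereditary} constraint on the zero pattern of the shared inputs, meaning every constraint that survives the removal of inputs and of actuated states. The state matrix and the unshared inputs are arbitrary. Theorem~\ref{thm-main} shows that there are exactly three types of constraints. For the first type, the LP-based method extends, with arbitrary costs. For the third, even the sparsest selection is NP-hard, which in particular answers the hardness question of \cite{Dey}. The second type shows that the answer to our second question is negative. It admits no LP formulation of polynomial size, and this holds without any complexity assumption. Yet the sparsest selection can be found in randomized polynomial time. So can the two weighted selections, if the costs are polynomially bounded integers and the cost of a shared link depends only on the state it actuates. This type covers, for example, any number of shared inputs that have a bounded number of different actuation ranges.

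The main ingredient is an algorithm that applies to every system with such costs (Theorem~\ref{thm-alg}). Its running time is polynomial when the \emph{fork rank} of the shared inputs is bounded. We first replace the shared inputs by dedicated ones, so that a single determinant lists all candidate solutions. A signed sum of further determinants then cancels exactly those candidates that the shared inputs cannot realize.

Several tools come from earlier work. The reduction to matchings with penalties is from \cite{ZXZ}. Extracting coefficients of a random determinant is the standard method for exact matching problems \cite{MVV,CGM}. Our cancellation identity is a version, for a given bipartite graph, of the expansion of a matroid into nested matroids by Derksen and Fink \cite{DF} and Hampe \cite{Hampe}. We prove it directly by a M\"obius function argument \cite{Rota}. The LP lower bounds rest on the nonnegative rank bounds of \cite{Fiorini,JSY}.

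Section~\ref{sec-prob} formulates the problems, and Section~\ref{sec-pre} recalls the controllability criterion. Section~\ref{sec-tri} states the trichotomy and treats the first type. Section~\ref{sec-alg} develops the algorithm, and Section~\ref{sec-hard} proves the lower bounds. An example and conclusions follow.

{\bf Notations and terminologies:} A submatrix is obtained by deleting and permuting rows and columns. The bracket $[\![\cdot]\!]$ equals $1$ if the enclosed statement is true, and $0$ otherwise. A randomized algorithm \emph{solves} an optimization problem if it never returns an infeasible solution, and returns an optimal one with probability at least $2/3$ whenever the problem is feasible. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

\section{Problem formulations}\label{sec-prob}

Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the zero patterns of a system
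\[
\dot x(t)=\tilde Ax(t)+\tilde Bu(t).
\]
The pair $(A,B)$ is \emph{structurally controllable} if some choice of real values for the $*$ entries gives a controllable system. Write $X=\{x_1,\dots,x_n\}$ for the states and $U=\{u_1,\dots,u_m\}$ for the inputs. Each entry $B_{ij}=*$ is a \emph{link} $(u_j,x_i)$, and has a rational cost $w_{ij}\ge0$. A set $\Lambda$ of links is \emph{controlling} if the system that keeps only these links is structurally controllable. Its total cost is $w(\Lambda)$. The three problems of \cite{ZXZ} are
\begin{align}
&\min\{|\Lambda| : \Lambda \text{ controlling}\},\tag{${\cal P}_1$}\\
&\min\{w(\Lambda) : \Lambda \text{ controlling}\},\tag{${\cal P}_2$}\\
&\min\{w(\Lambda) : \Lambda \text{ controlling},\ |\Lambda|\le k\},\tag{${\cal P}_3$}
\end{align}
where the integer $k$ is part of the instance. Problem ${\cal P}_2$ is ${\cal P}_3$ with $k=nm$, and ${\cal P}_1$ is ${\cal P}_2$ with unit costs. The following assumption, which can be checked in polynomial time, is made throughout.

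\begin{assumption}\label{as-sc}
$(A,B)$ is structurally controllable.
\end{assumption}

The state digraph has an edge $x_j\to x_i$ whenever $A_{ij}=*$. A \emph{source SCC} is an SCC of this digraph that no edge enters from outside. Let $X_1,\dots,X_r$ be the source SCCs, and let $X_0$ be the set of all other states. We call $X_0,\dots,X_r$ the \emph{groups}.

\begin{definition}[Shared inputs]
An input is \emph{shared} if it has links into two or more groups. Its links are then called shared links. The \emph{shared pattern} $\Bs$ consists of the columns of $B$ that belong to shared inputs, with zero rows deleted.
\end{definition}

The grouped input constraint of \cite{ZXZ} says precisely that $\Bs$ is empty. We study its relaxations of the following form.

\begin{definition}[Hereditary constraint]
A nonempty class $\mathfrak B$ of $\{0,*\}$-matrices is \emph{hereditary} if it contains every submatrix of each of its members. A \emph{$\mathfrak B$-system} is a pair $(A,B)$ with $\Bs\in\mathfrak B$.
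\end{definition}

Some results need the cost model of \cite{PKA2} on the shared links. The next assumption is used only where it is mentioned.

\begin{assumption}\label{as-cost}
Any two shared links into the same state have the same cost.
\end{assumption}

This assumption always holds for ${\cal P}_1$, and it does not restrict the costs of unshared links.

Finally, we make the notion of an LP-based method precise. The \emph{load vector} of $\Lambda$ is the vector in $\mathbb R^n$ whose $i$th entry is the number of links of $\Lambda$ into $x_i$.

\begin{definition}[LP formulation]\label{def-lp}
An \emph{LP formulation} of $(A,B)$ is a polyhedron $Q$, of any dimension, together with a linear map $\pi$ into $\mathbb R^n$, such that:

i) $\pi(Q)$ contains the load vector of every inclusion-minimal controlling set;

ii) for every $c\in\{0,1,\dots,n\}^n$, the minimum of $c^\intercal\pi(\zeta)$ over $\zeta\in Q$ equals the optimum of ${\cal P}_2$ with costs $w_{ij}=c_i$.

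\noindent Its \emph{size} is the number of inequalities that describe $Q$.
\end{definition}

\section{Preliminaries}\label{sec-pre}

Let $X_L$ and $X_R$ be two copies of $X$. The bipartite graph ${\cal B}(A,B)$ has sides $X_L$ and $X_R\cup U$. It has a \emph{state edge} $(x_j^R,x_i^L)$ for each $A_{ij}=*$, and an edge $(u_j,x_i^L)$ for each link. Let $E_{UX}$ be the set of all links, and $E_i$ the set of links into $X_i$. A matching is \emph{full} if it covers $X_L$.

\begin{theorem}[\cite{Lin,Dion}]\label{thm-lin}
A set $\Lambda\subseteq E_{UX}$ is controlling if and only if: i) $\Lambda\cap E_i\ne\emptyset$ for $i=1,\dots,r$, and ii) some full matching uses only state edges and links of $\Lambda$.
\end{theorem}

For $1\le i\le r$, let $w_i^{\min}$ be the least cost in $E_i$. For a full matching $M$, let ${\cal I}(M)=\{1\le i\le r: M\cap E_i=\emptyset\}$, and put
\begin{align*}
\cost(M)&=w(M\cap E_{UX})+\sum\nolimits_{i\in{\cal I}(M)}w_i^{\min},\\
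\size(M)&=|M\cap E_{UX}|+|{\cal I}(M)|.
\end{align*}
Note that $\size(M)\le n$, since each $X_i$ with $i\in{\cal I}(M)$ contains a state that is not matched by a link. The next lemma restates \cite[Theorems 2 and 3]{ZXZ}.

\begin{lemma}\label{lem-match}
The optimum of ${\cal P}_3$ is the minimum of $\cost(M)$ over full matchings with $\size(M)\le k$. An optimal $M$ yields an optimal controlling set with $\size(M)$ links.
\end{lemma}

\begin{proof}
The links of $M$, together with a cheapest link of $E_i$ for each $i\in{\cal I}(M)$, form a controlling set of cost $\cost(M)$ with $\size(M)$ links. Conversely, a controlling set contains the links of some full matching $M$, and one further link for each $i\in{\cal I}(M)$.
\end{proof}

For any $\{0,*\}$-matrix $C$, we call the rows states and the columns inputs. A state and an input are \emph{adjacent} if their entry is $*$. For a state or a set of states $S$, let $N(S)$ be the set of adjacent inputs. The set $S$ is \emph{matchable in $C$} if its states can be assigned distinct adjacent inputs.

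\section{Trichotomy of hereditary constraints}\label{sec-tri}

\subsection{The three types}

For $t\ge1$, the \emph{fork matrix} $F_t$ is the $2t\times t$ matrix whose $j$th column has $*$ exactly in rows $2j-1$ and $2j$. The \emph{dense block} $D_t$ is the $t\times t$ matrix with all entries $*$. The \emph{staircase} $T_t$ is the $t\times t$ matrix whose $(i,j)$ entry is $*$ exactly when $j\le i$. For instance,
\[
F_2=\left[\begin{smallmatrix}*&0\\ *&0\\ 0&*\\ 0&*\end{smallmatrix}\right],\quad
D_3=\left[\begin{smallmatrix}*&*&*\\ *&*&*\\ *&*&*\end{smallmatrix}\right],\quad
T_3=\left[\begin{smallmatrix}*&0&0\\ *&*&0\\ *&*&*\end{smallmatrix}\right].
\]
Since $D_t$ is a submatrix of $T_{2t}$, each hereditary class has exactly one of the following types.
\begin{itemize}
\item \emph{Type I:} it omits some $F_t$ and some $D_t$.
\item \emph{Type II:} it omits some $F_t$ and some $T_t$, and contains every $D_t$.
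\item \emph{Type III:} it contains every $F_t$, or it contains every $T_t$.
\end{itemize}

\begin{theorem}[Trichotomy]\label{thm-main}
Fix a hereditary class $\mathfrak B$, and consider $\mathfrak B$-systems satisfying Assumption~\ref{as-sc}.

i) If $\mathfrak B$ has type I, then ${\cal P}_1$, ${\cal P}_2$, and ${\cal P}_3$ are solvable in strongly polynomial time for arbitrary costs. Every $\mathfrak B$-system has an LP formulation of polynomial size.

ii) If $\mathfrak B$ has type II, then ${\cal P}_1$ is solvable in randomized polynomial time. So are ${\cal P}_2$ and ${\cal P}_3$ for polynomially bounded integer costs satisfying Assumption~\ref{as-cost}. Without Assumption~\ref{as-cost}, ${\cal P}_2$ is NP-hard even for costs in $\{1,2\}$.

iii) If $\mathfrak B$ has type III, then ${\cal P}_1$ is NP-hard, and hence so are ${\cal P}_2$ and ${\cal P}_3$ with unit costs.

iv) If $\mathfrak B$ has type II or III, then for infinitely many $n$ there is a $\mathfrak B$-system with $n$ states and at most $n$ inputs whose LP formulations all have size $2^{\Omega(\sqrt n)}$.
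\end{theorem}

The degrees of the polynomials depend on $\mathfrak B$. The costs in Definition~\ref{def-lp} are among those allowed in ii). Thus, for type II, the LP lower bound concerns instances that our algorithm solves in polynomial time.

Part i) is proved in Section~\ref{sec-typeI}. The algorithmic claims of ii) follow from Lemma~\ref{lem-ramsey} and Theorem~\ref{thm-alg}. The remaining claims are Theorems~\ref{thm-np} and~\ref{thm-xc}. The following parameter connects the excluded submatrices with the algorithms.

\begin{definition}[Fork rank]
A \emph{fork} $(u,P)$ of a matrix $C$ is an input $u$ with a set $P$ of two states, both adjacent to $u$. A \emph{fork sequence} is a sequence of forks $(u_1,P_1),\dots,(u_h,P_h)$ such that $u_j\notin N(P_i)$ whenever $i<j$. The \emph{fork rank} $h(C)$ is the greatest length of a fork sequence.
\end{definition}

The forks in a fork sequence are pairwise vertex-disjoint, because $u_j$ is adjacent to both states of $P_j$ and to no state of an earlier pair. Passing to a submatrix cannot increase the fork rank.

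\begin{lemma}\label{lem-ramsey}
Let $\mathfrak B$ be hereditary.

a) The fork rank is bounded on $\mathfrak B$ if and only if $\mathfrak B$ has type I or II.

b) If $\mathfrak B$ has type I, there is a number $s$ such that no matrix in $\mathfrak B$ has more than $s$ pairwise vertex-disjoint forks.
\end{lemma}

\begin{proof}
a) We have $h(F_t)=t$. Also $h(T_{2t})\ge t$, as shown by the forks with column $2i-1$ and rows $2i-1,2i$. So the fork rank is unbounded for type III.

Now suppose $\mathfrak B$ omits $F_t$ and $T_t$. Take a fork sequence in a member of $\mathfrak B$, and write $P_i=\{a_i,b_i\}$. Color each pair $i<j$ by the two bits that tell whether $u_i$ is adjacent to $a_j$ and to $b_j$. If the sequence is long enough in terms of $t$, Ramsey's theorem gives $t$ indices whose pairs all have the same color. If both bits are zero, these forks form $F_t$. Otherwise, say the first bit is one. On these indices $a_j$ is adjacent to $u_i$ exactly when $i\le j$, which gives $T_t$. Both outcomes are excluded, so the length is bounded.

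b) Suppose $\mathfrak B$ omits $F_t$ and $D_t$, and take vertex-disjoint forks $(u_i,\{a_i,b_i\})$. Color $i<j$ by the four adjacency bits of $(u_i,a_j)$, $(u_i,b_j)$, $(u_j,a_i)$, and $(u_j,b_i)$. With enough forks there are $2t$ indices whose pairs have the same color. If all four bits are zero, we obtain $F_{2t}$. If some bit is one, the first $t$ and the last $t$ of these indices give $D_t$. Again both outcomes are excluded.
\end{proof}

\begin{remark}
The inputs of a fork sequence have pairwise different columns. Hence a pattern with $q$ different columns, each repeated any number of times, has fork rank at most $q$. For fixed $q\ge1$ these patterns form a class of type II. Bounded fork rank also allows many different columns. For example, let the states be the points of a finite projective plane, and let the inputs be its lines, each actuating all points not on it. The fork rank is at most $2$, since only one input is adjacent to neither state of $P_1$.
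\end{remark}

\subsection{LP relaxations for type I}\label{sec-typeI}

{\bf Proof of Theorem~\ref{thm-main} i):} Greedily choose a maximal family of vertex-disjoint forks in $\Bs$. By Lemma~\ref{lem-ramsey}, its set $V_0$ of inputs and states has at most $3s$ elements. Call a shared link \emph{special} if it has an end in $V_0$. By maximality, each shared input has at most one link that is not special. A matching contains at most $3s$ special links.

For each set $Y$ of at most $3s$ special links, consider the LP below. It has a variable $y_e\in[0,1]$ for every edge of ${\cal B}(A,B)$, and a variable $z_e\in[0,1]$ for every link. On special links, $y_e$ is fixed to $[\![e\in Y]\!]$.
\begin{align}
\min\ & \sum\nolimits_{e\in E_{UX}}w_e(y_e+z_e)\notag\\
{\rm s.t.}\ & \sum\nolimits_{e\ni v}y_e=1,\quad v\in X_L,\label{c1}\\
& \sum\nolimits_{e\ni v}y_e\le1,\quad v\in X_R\cup U,\label{c2}\\
& \sum\nolimits_{e\in E_i}(y_e+z_e)\ge1,\quad 1\le i\le r,\label{c3}\\
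& \sum\nolimits_{e\in E_{UX}}(y_e+z_e)\le k.\label{c4}
\end{align}
For an integral solution, the links with $y_e+z_e>0$ form a feasible solution of ${\cal P}_3$ of no larger cost, by Theorem~\ref{thm-lin}. Conversely, let $\Lambda$ be feasible for ${\cal P}_3$, with full matching $M$. Let $y$ and $z$ be the indicator vectors of $M$ and $\Lambda\setminus M$. This is a solution of cost $w(\Lambda)$ when $Y$ is the set of special links in $M$.

Move the fixed variables to the right-hand sides. The supports of the rows (\ref{c1}) are pairwise disjoint. The supports of the rows (\ref{c2})--(\ref{c4}) form a laminar family, that is, any two are disjoint or nested. This is because the non-special links of each input enter only one group. The incidence matrix of a union of two laminar families is TU \cite[Theorem 41.11]{Schrijver}. So each LP has an integral feasible region, and an optimal vertex can be found in strongly polynomial time \cite{Tardos}. There are at most $(nm+1)^{3s}$ sets $Y$, and the best solution among them solves ${\cal P}_3$.

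Finally, take $k=nm$. The convex hull of the union of these polytopes is a projection of a polyhedron $Q$ with polynomially many inequalities \cite{Balas}. Let the $i$th entry of $\pi$ be the sum of $y_e+z_e$ over the links into $x_i$. Then $(Q,\pi)$ is an LP formulation. \hfill$\square$

\section{Fork rank and polynomial solvability of ${\cal P}_1$, ${\cal P}_2$, and ${\cal P}_3$}\label{sec-alg}

For type II, a solution may use an unbounded number of competing shared inputs, so their links cannot be enumerated as above. We handle the competition algebraically.

\subsection{Chains of closed sets}

Let $C$ be a matrix with at most $n$ rows, none of them zero. For a set $K$ of inputs and a set $S$ of states, define
\[
Z(K)=\{x: N(x)\subseteq K\},\qquad \delta_S(K)=|S\cap Z(K)|-|K|.
\]
Then $\delta_S(\emptyset)=0$. By Hall's theorem, $S$ is matchable if and only if $\delta_S(K)\le0$ for all $K$.

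\begin{definition}[Closed sets and chains]
A set $K$ of inputs is \emph{closed} if each $u\in K$ is adjacent to at least two states of $Z(K)$. A \emph{chain} of length $t\ge0$ is a sequence $K_1\subsetneq\dots\subsetneq K_t$ of nonempty closed sets.
\end{definition}

The next two propositions do not involve control systems. Their proofs are given in Section~\ref{sec-proofs}.

\begin{proposition}\label{prop-chain}
For every set $S$ of states,
\begin{equation}\label{eq-chain}
[\![S\text{ is matchable}]\!]=\sum_{K_1\subsetneq\dots\subsetneq K_t}(-1)^t\prod_{i=1}^t[\![\delta_S(K_i)>0]\!],
\end{equation}
where the sum is over all chains, and the empty chain contributes $1$.
\end{proposition}

Each term of (\ref{eq-chain}) depends on $S$ only through $t$ counts, and a determinant can keep track of these counts. The fork rank bounds both $t$ and the number of terms. This leads to the following result.

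\begin{proposition}\label{prop-pm}
Let $\Gamma$ be a simple bipartite graph with $\nu$ vertices on each side. Let each edge have a cost in $\{0,\dots,W\}$ and a size in $\{0,1\}$. Suppose the states $x$ of $C$ are assigned distinct edges $e_x$ of $\Gamma$. Call a perfect matching $M$ \emph{admissible} if $S(M)=\{x:e_x\in M\}$ is matchable in $C$. The problem of finding a cheapest admissible perfect matching of total size at most $k$ is solvable in randomized time
\[
(n+1)^{3h(C)}\cdot{\rm poly}(\nu,W,\text{dimensions of }C).
\]
\end{proposition}

\subsection{Solvability for bounded fork rank}

\begin{theorem}\label{thm-alg}
Let $(A,B)$ be any system satisfying Assumption~\ref{as-sc}, with costs in $\{0,\dots,W\}$ satisfying Assumption~\ref{as-cost}. Let $h=h(\Bs)$. Then ${\cal P}_1$, ${\cal P}_2$, and ${\cal P}_3$ are solvable in randomized time $(n+1)^{3h}\,{\rm poly}(n,m,W)$.
\end{theorem}

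\begin{proof}
It suffices to treat ${\cal P}_3$ in the form of Lemma~\ref{lem-match}.

\emph{Step 1: removing the shared inputs.} Delete the shared inputs and all inputs without links. For each state $x$ of $\Bs$, add a new input whose only link $e_x$ enters $x$. Give $e_x$ the common cost of the shared links into $x$. Call the result the \emph{relaxed system}. It has the same numbers $w_i^{\min}$ as the original system.

Take a full matching of the original system, and replace each shared link into a state $x$ by $e_x$. This gives a full matching $M'$ of the relaxed system for which $S(M')=\{x:e_x\in M'\}$ is matchable in $\Bs$. Conversely, if $S(M')$ is matchable, the links $e_x$ of $M'$ can be replaced by links from distinct shared inputs. Both replacements preserve cost and size. So we must minimize $\cost(M')$ over full matchings of the relaxed system with $\size(M')\le k$ and $S(M')$ matchable.

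\emph{Step 2: passing to perfect matchings.} The input set $U'$ of the relaxed system splits into $U_0,\dots,U_r$, where the links of $U_i$ enter $X_i$. By Assumption~\ref{as-sc}, $U_i\ne\emptyset$ for $i\ge1$. Let $U_+=U'\setminus U_0$.

The left side of $\Gamma$ consists of $X_L$, a \emph{slot} $p_u$ for each $u\in U_+$, and $|U'|$ dummy vertices. The right side consists of $X_R$, $U'$, and a vertex $q_u$ for each $u\in U_+$. The two sides have the same cardinality. The edges are:
\begin{itemize}
\item the state edges and links of the relaxed system;
\item for each $i\ge1$, all edges between $U_i$ and its slots $\{p_u:u\in U_i\}$;
\item the edges $(q_u,p_u)$ for $u\in U_+$;
\item all edges between the dummy vertices and $X_R\cup U_0\cup\{q_u:u\in U_+\}$.
\end{itemize}
Each link keeps its cost and has size $1$. For each $i\ge1$, designate one slot of $U_i$ as its \emph{penalty slot}. The edges between this slot and $U_i$ have cost $w_i^{\min}$ and size $1$. All other edges have cost and size zero.

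A perfect matching of $\Gamma$ restricts to a full matching $M'$ of the relaxed system. If $i\in{\cal I}(M')$, all inputs of $U_i$ are matched to slots, and one of them takes the penalty slot. So the perfect matching has cost at least $\cost(M')$ and size at least $\size(M')$.

Conversely, every full matching $M'$ extends to a perfect matching with exactly this cost and size. For each $i\ge1$, match the unused inputs of $U_i$ to slots, taking the penalty slot only if all of $U_i$ is unused. Match each remaining slot $p_u$ to $q_u$. The right vertices still uncovered are adjacent to all dummy vertices. They are as many as the dummy vertices, so the matching can be completed.

Both operations preserve $S(M')$. Proposition~\ref{prop-pm} with $C=\Bs$ now gives the result.
\end{proof}

Large costs can be handled by the usual rounding, without relaxing the sparsity bound.

\begin{corollary}
Under Assumptions~\ref{as-sc} and~\ref{as-cost}, let the costs be arbitrary nonnegative rationals, and let ${\cal P}_3$ be feasible. For $\varepsilon>0$, a controlling set with at most $k$ links and cost at most $1+\varepsilon$ times the optimum can be found with probability at least $2/3$. The time is $(n+1)^{3h(\Bs)}$ times a polynomial in the input length and $1/\varepsilon$.
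\end{corollary}

\begin{proof}
Try each link cost $\omega$ as the largest cost in an optimal solution, and keep the best result. Delete the links of cost above $\omega$, and skip this value if Assumption~\ref{as-sc} fails. By Assumption~\ref{as-cost}, the new shared pattern is a submatrix of $\Bs$. If $\omega=0$, apply Theorem~\ref{thm-alg} directly. Otherwise apply it to the costs $\lfloor nw_e/(\varepsilon\omega)\rfloor\le n/\varepsilon$. The returned set has at most $n$ links, so the rounding loses at most $\varepsilon\omega$. For the correct value, $\omega$ is at most the optimum.
\end{proof}

\subsection{Proofs of Propositions \ref{prop-chain} and \ref{prop-pm}}\label{sec-proofs}

The empty set is closed, and a union of closed sets is closed. Hence every set $K$ of inputs has a unique largest closed subset, denoted by $K^\circ$.

\begin{lemma}\label{lem-super}
For all $S$, $K$, and $K'$, we have $\delta_S(K^\circ)\ge\delta_S(K)$ and
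\[
\delta_S(K\cap K')+\delta_S(K\cup K')\ge\delta_S(K)+\delta_S(K').
\]
\end{lemma}

\begin{proof}
Suppose $K$ is not closed, and let $u\in K$ be adjacent to at most one state of $Z(K)$. Then $u\notin K^\circ$, since $Z(K^\circ)\subseteq Z(K)$. Removing $u$ from $K$ removes at most one state from $Z(K)$. So it does not decrease $\delta_S$, and it leaves $K^\circ$ unchanged. Repeating this proves the first inequality. The second follows from $Z(K\cap K')=Z(K)\cap Z(K')$ and $Z(K\cup K')\supseteq Z(K)\cup Z(K')$.
\end{proof}

{\bf Proof of Proposition~\ref{prop-chain}:} If $S$ is matchable, only the empty chain contributes, and the sum is $1$.

Suppose $S$ is not matchable. Let $\cal V$ be the family of closed sets $K$ with $\delta_S(K)>0$. By Lemma~\ref{lem-super}, the maximum of $\delta_S$ over all sets of inputs is attained at a closed set $K^\star$. By Hall's theorem, $K^\star\in\cal V$. For every $K\in\cal V$, the same lemma gives
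\begin{align*}
\delta_S((K\cap K^\star)^\circ)&\ge\delta_S(K)+\delta_S(K^\star)-\delta_S(K\cup K^\star)\\
&\ge\delta_S(K)>0.
\end{align*}
Therefore
\begin{equation}\label{eq-meet}
(K\cap K^\star)^\circ\in{\cal V}\quad\text{for all }K\in{\cal V}.
\end{equation}

From now on consider only chains whose members lie in $\cal V$, and give a chain of length $t$ the sign $(-1)^t$. For $K\in\cal V$, let $\mu(K)$ be the signed number of chains with last member $K$. For any set $L$ of inputs, the signed number of chains with all members contained in $L$ is
\[
\sigma(L)=1+\sum\nolimits_{K\in{\cal V},\,K\subseteq L}\mu(K).
\]
Clearly $\sigma(L)=\sigma(L^\circ)$. If $L\in\cal V$, then $\sigma(L)=0$, because adding or removing $L$ as the last member pairs up chains of opposite signs.

We claim that $\mu(K)=0$ for every $K\in\cal V$ with $K\not\subseteq K^\star$. Use induction on $|K|$. Removing the last member of a chain gives
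\[
-\mu(K)=1+\sum\nolimits_{K'\in{\cal V},\,K'\subsetneq K}\mu(K').
\]
By induction, the terms with $K'\not\subseteq K^\star$ vanish. Since $K\cap K^\star\subsetneq K$, the right-hand side equals $\sigma(K\cap K^\star)=\sigma((K\cap K^\star)^\circ)$. This is zero by (\ref{eq-meet}), which proves the claim.

The right-hand side of (\ref{eq-chain}) is $1+\sum_{K\in\cal V}\mu(K)$. By the claim, it equals $\sigma(K^\star)=0$. \hfill$\square$

\begin{lemma}\label{lem-count}
Let $h=h(C)$. Every chain has length at most $h$. There are at most $(h+1)n^{2h}$ chains, and they can be listed in time $n^{2h}$ times a polynomial in the dimensions of $C$. The value of $h$ need not be known.
\end{lemma}

\begin{proof}
Given a chain, start with $R=\emptyset$ and process $i=1,\dots,t$ in turn. While $N(R)\ne K_i$, choose $u\in K_i\setminus N(R)$. Since $K_i$ is closed, there is a fork $(u,P)$ with $P\subseteq Z(K_i)$. Add $P$ to $R$. This keeps $N(R)\subseteq K_i$ and enlarges $N(R)$.

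Each chosen input is adjacent to no earlier pair. So the forks chosen over all stages form one fork sequence, and there are at most $h$ of them. Each stage chooses at least one fork, which gives $t\le h$. Moreover, the chain is determined by the sequence of pairs $P$, with the last pair of each stage marked. There are at most $\sum_{j=0}^h(2\binom n2)^j\le(h+1)n^{2h}$ such marked sequences.

To list the chains, generate by depth-first search all sequences of pairs in which the two states of each pair have a common adjacent input that is adjacent to no earlier pair. These sequences have length at most $h$. For each marking, form the sets $N(R)$ at the marked positions, and test whether they are closed. Finally, remove duplicates by sorting.
\end{proof}

{\bf Proof of Proposition~\ref{prop-pm}:} Introduce indeterminates $\alpha$, $\beta$, and $\xi_e$ for each edge $e$ of $\Gamma$. Let $G$ be the $\nu\times\nu$ matrix whose entry for an edge $e$ is $\xi_e\alpha^{\cost(e)}\beta^{\size(e)}$, and whose other entries are zero. Then $\det G=\sum_M g_M$, where $M$ ranges over the perfect matchings and $g_M$ is the signed product of the entries of $M$. Our aim is to evaluate
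\[
\Phi=\sum\nolimits_{M\text{ admissible}}g_M .
\]

Fix a chain $\kappa=(K_1,\dots,K_t)$, and take new indeterminates $\tau_1,\dots,\tau_t$. Form $G_\kappa$ from $G$ by multiplying the entry of each $e_x$ by $\prod_{i:\,x\in Z(K_i)}\tau_i$. Then
\[
\det G_\kappa=\sum\nolimits_M g_M\prod\nolimits_{i=1}^t\tau_i^{|S(M)\cap Z(K_i)|}.
\]
Keep the terms in which the exponent of $\tau_i$ exceeds $|K_i|$ for every $i$, and then set all $\tau_i=1$. Call the result $\Phi_\kappa$. Applying Proposition~\ref{prop-chain} to each $S(M)$ gives
\begin{equation}\label{eq-phi}
\Phi=\sum\nolimits_\kappa(-1)^{{\rm length}(\kappa)}\Phi_\kappa .
\end{equation}

Substitute for the $\xi_e$ independent uniform integers from $\{1,\dots,3\nu(\nu^2+1)\}$. The degree of $\det G_\kappa$ is at most $n$ in each $\tau_i$, at most $\nu W$ in $\alpha$, and at most $\nu$ in $\beta$. Its coefficients can be interpolated, one variable at a time, from $(n+1)^t(\nu W+1)(\nu+1)$ integer determinants. All numbers involved have bit length polynomial in $n$, $\nu$, and $W$. By Lemma~\ref{lem-count} and (\ref{eq-phi}), we obtain the value of every coefficient of $\Phi$ in $\alpha,\beta$ within the stated time.

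Before the substitution, the coefficient of $\alpha^p\beta^q$ in $\Phi$ is a polynomial in the $\xi_e$ of degree at most $\nu$. Different matchings give different monomials. So this polynomial is nonzero exactly when there is an admissible perfect matching of cost $p$ and size $q$. In that case its random value is zero with probability at most $1/(3(\nu^2+1))$, by the Schwartz--Zippel lemma \cite{Schwartz}.

Choose $(p,q)$ with a nonzero value, $q\le k$, and $p$ least. Then go through the edges once. Delete an edge if a fresh test shows that the coefficient of $\alpha^p\beta^q$ remains nonzero without it. There are at most $\nu^2+1$ tests in all, so with probability at least $2/3$ the value $p$ is optimal and every deletion test is correct. The final graph then contains an optimal admissible perfect matching, and every retained edge belongs to that matching. So the retained edges are that matching. We check feasibility before returning it. \hfill$\square$

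\section{Hardness and limits of the LP-based method}\label{sec-hard}

All lower bounds use one construction. Let $H$ be a bipartite multigraph with sides $I,J$, edge set $E$, and no isolated vertices. Let $C$ be a $\{0,*\}$-matrix whose rows are indexed by $E$.

The system $\Sigma(H,C)$ has a state $x_e$ for each $e\in E$, and a state $s_j$ for each $j\in J$. For each $i\in I$, join the states $x_e$ of the edges at $i$ into a directed cycle, which is a self-loop if there is only one such edge. Let $\hat x_e$ be the predecessor of $x_e$ on its cycle. For each $j\in J$ and each edge $e$ at $j$, add the state edge $\hat x_e\to s_j$. The input matrix equals $C$ on the states $x_e$, and is zero on the states $s_j$. The source SCCs are exactly the cycles, and the shared pattern is a submatrix of $C$.

Call $S\subseteq E$ \emph{good} if it has exactly one edge at each $j\in J$, has at least one edge at each $i\in I$, and is matchable in $C$. If $|I|=|J|$, the good sets are the perfect matchings of $H$ that are matchable in $C$.

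\begin{lemma}\label{lem-gadget}
Every controlling set of $\Sigma(H,C)$ has at least $|J|$ links. Those with exactly $|J|$ links are precisely the assignments of distinct adjacent inputs to the states $x_e$, $e\in S$, of a good set $S$.
\end{lemma}

\begin{proof}
In a full matching, $s_j$ is matched to $\hat x_e$ for some edge $e=e(j)$ at $j$. The only state edge into $x_e$ comes from $\hat x_e$, so $x_e$ must be matched by a link. Thus a controlling set contains $|J|$ links from distinct inputs into the states of $S=\{e(j):j\in J\}$. If it has no other link, condition i) of Theorem~\ref{thm-lin} shows that $S$ is good.

Conversely, let $S$ be good. Match the states of $S$ by the assigned links. Match $s_j$ to $\hat x_e$, where $e$ is the edge of $S$ at $j$. For $e\notin S$, match $x_e$ to $\hat x_e$. This is a full matching, and every cycle receives a link.
\end{proof}

If $\Sigma(H,C)$ violates Assumption~\ref{as-sc}, it has no good set. The reductions below detect this case in polynomial time and treat it as a negative instance.

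\subsection{NP-hardness}

We first encode a Boolean formula $\varphi$ in conjunctive normal form with nonempty clauses, in the spirit of the hardness of restricted matchings \cite{IRT}. The side $I$ consists of the clauses and one extra vertex $o$. Number the occurrences of each variable $v$ cyclically by $t\in\mathbb Z_{\ell_v}$, where $\ell_v\ge1$. For each occurrence, create:
\begin{itemize}
\item a vertex $(v,t)\in J$;
\item an edge $e^+_{v,t}$ at $(v,t)$, and an edge $e^-_{v,t}$ at $(v,t+1)$;
\item an input adjacent to exactly these two edges.
\end{itemize}
Of the two edges, the one whose sign agrees with the occurrence has its other end at the clause of that occurrence. The other edge ends at $o$. Finally, join $o$ to a new vertex of $J$ by an edge that has its own input. Denote the resulting system by $\Sigma_\varphi$. Its matrix $C$ is a submatrix of a fork matrix, and its number of states is linear in the length of $\varphi$.

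\begin{lemma}\label{lem-sat}
The good sets of $\Sigma_\varphi$ correspond bijectively to the satisfying assignments of $\varphi$. The set for an assignment consists of the extra edge, all $e^+_{v,t}$ with $v$ true, and all $e^-_{v,t}$ with $v$ false.
\end{lemma}

\begin{proof}
Let $S$ be good, and suppose $e^+_{v,t}\in S$. Then $e^-_{v,t}\notin S$, because the two edges have only one adjacent input between them. The vertex $(v,t+1)$ now forces $e^+_{v,t+1}\in S$. Hence $S$ contains either all positive edges of $v$ and no negative one, or the reverse. Any such choice, together with the extra edge, is matchable, has one edge at each vertex of $J$, and meets $o$. It meets a clause exactly when the corresponding assignment satisfies that clause.
\end{proof}

\begin{theorem}\label{thm-np}
Let $\mathfrak B$ be hereditary. If $\mathfrak B$ contains every $F_t$ or every $T_t$, then ${\cal P}_1$ is NP-hard on $\mathfrak B$-systems. If $\mathfrak B$ contains every $D_t$, then ${\cal P}_2$ with costs in $\{1,2\}$ is NP-hard on $\mathfrak B$-systems.
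\end{theorem}

\begin{proof}
\emph{Fork matrices.} By Lemmas~\ref{lem-gadget} and~\ref{lem-sat}, $\Sigma_\varphi$ has a controlling set with at most $|J|$ links if and only if $\varphi$ is satisfiable.

\emph{Dense blocks.} In $\Sigma_\varphi$, change every zero of $C$ to $*$. Give the old links cost $1$ and the new links cost $2$. A controlling set of cost at most $|J|$ must consist of $|J|$ old links. So one exists if and only if $\varphi$ is satisfiable.

\emph{Staircases.} Numerical Matching with Target Sums is NP-complete \cite[Problem SP17]{GJ}. Given positive integers $a_i,b_j,d_l$ for $1\le i,j,l\le\nu$, it asks whether the $a_i$ can be paired with the $b_j$ so that the sums are the $d_l$ in some order. We may assume $\sum a_i+\sum b_j=\sum d_l$.

Let $H$ be the complete bipartite graph with $\nu$ vertices on each side. Make input $l$ adjacent to the edge $(i,j)$ exactly when $a_i+b_j\le d_l$. Sort all inputs and edges together by decreasing value, with inputs first in case of ties. An edge is adjacent exactly to the inputs that precede it. So $C$ is a submatrix of $T_{\nu^2+\nu}$.

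A good set is a pairing together with a bijection onto the targets under which no sum exceeds its target. The totals agree, so every sum equals its target. By Lemma~\ref{lem-gadget}, $\nu$ links suffice if and only if the numerical instance is solvable.
\end{proof}

\subsection{Size of LP formulations}

We use two known lower bounds. Let $H_\nu$ be the bipartite multigraph with $\nu$ vertices on each side, and with one red and one blue edge between any two vertices on opposite sides.

\begin{lemma}\label{lem-rank}
a) (\cite{Fiorini}) The matrix with entries $(1-a^\intercal b)^2$, indexed by $a,b\in\{0,1\}^\nu$, has nonnegative rank $2^{\Omega(\nu)}$.

b) (\cite[Claim 3.1 and Theorem 3.1]{JSY}) Let $\cal M$ be the set of perfect matchings of $H_\nu$ with an odd number of red edges. There is a family $\cal L$ of edge sets, each meeting every member of $\cal M$, such that the matrix with entries $|L\cap S|-1$, indexed by $L\in\cal L$ and $S\in\cal M$, has nonnegative rank $2^{\Omega(\nu)}$.\footnote{The matrix in \cite{JSY} has $O(\nu^2)$ further rows, for the degree and nonnegativity constraints. Removing them lowers the nonnegative rank by $O(\nu^2)$ at most.}
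\end{lemma}

\begin{theorem}\label{thm-xc}
Let $\mathfrak B$ be a hereditary class that contains every $D_t$ or every $F_t$. For infinitely many $n$, some $\mathfrak B$-system with $n$ states and at most $n$ inputs has only LP formulations of size $2^{\Omega(\sqrt n)}$. This applies to all classes of types II and III.
\end{theorem}

\begin{proof}
We use the standard factorization argument (see \cite{Fiorini}). Suppose an LP formulation has size $s$. Let $c\in\{0,\dots,n\}^n$, and let $\lambda$ be at most the optimum of ${\cal P}_2$ for these costs. By LP duality, $c^\intercal\pi(\zeta)-\lambda$ is a nonnegative combination of the constant $1$ and the $s$ slacks of $\zeta$ in the inequalities of $Q$. Form a matrix whose rows are such pairs $(c,\lambda)$, whose columns are good sets $S$, and whose entries are $c(S)-\lambda$. Good sets give inclusion-minimal controlling sets, so each is represented by a point of $Q$. Hence this matrix has nonnegative rank at most $s+1$. Below, $\nu\ge2$, and the states $s_j$ have cost zero.

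\emph{Dense blocks.} Split the columns of the matrix in Lemma~\ref{lem-rank} b) according to the number of red edges. For some odd $\rho\le\nu$, the columns with exactly $\rho$ red edges still have nonnegative rank $2^{\Omega(\nu)}$. Take $H=H_\nu$. Let $\rho$ inputs be adjacent to exactly the red edges, and give each blue edge a dedicated input. The shared pattern has no zero entry, so it lies in $\mathfrak B$. We have $n=2\nu^2+\nu$. The good sets are the perfect matchings with at most $\rho$ red edges.

Let $c^0$ be $\nu+1$ on red edges and $\nu+2$ on blue edges. Put $\lambda_0=\nu(\nu+2)-\rho$. A good set with exactly $\rho$ red edges has $c^0$-cost $\lambda_0$. Any other good set has $c^0$-cost at least $\lambda_0+1$. So does any controlling set with more than $\nu$ links, since $(\nu+1)^2\ge\lambda_0+1$.

For $L\in\cal L$, obtain $c^L$ from $c^0$ by adding $1$ on the edges of $L$. These costs are at most $n$. As $\rho$ is odd, every controlling set has $c^L$-cost at least $\lambda_0+1$. For a perfect matching $S$ with $\rho$ red edges,
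\[
c^L(S)-(\lambda_0+1)=|L\cap S|-1 .
\]
Hence $s=2^{\Omega(\nu)}=2^{\Omega(\sqrt n)}$.

\emph{Fork matrices.} Let $\varphi$ have variables $b_p$ for $1\le p\le\nu$ and $b_{pq}$ for $p<q$, with three clauses expressing each relation $b_{pq}=b_p\wedge b_q$. The system $\Sigma_\varphi$ has $n=\Theta(\nu^2)$ states. By Lemma~\ref{lem-sat}, it has one good set $S_b$ for each $b\in\{0,1\}^\nu$.

For $a\in\{0,1\}^\nu$, define $c^a$ as follows. Give every edge cost $\nu$. Add $a_p$ on one negative edge of $b_p$, and add $2a_pa_q$ on one positive edge of $b_{pq}$. These costs are at most $\nu+2\le n$. With $\lambda_a=\nu|J|+\sum_pa_p-1$, we get
\begin{align*}
c^a(S_b)-\lambda_a&=1-\sum\nolimits_pa_pb_p+2\sum\nolimits_{p<q}a_pa_qb_pb_q\\
&=(1-a^\intercal b)^2\ge0.
\end{align*}
A controlling set with more than $|J|$ links costs at least $\nu|J|+\nu>\lambda_a$. So $\lambda_a$ is at most the optimum, and Lemma~\ref{lem-rank} a) gives $s=2^{\Omega(\sqrt n)}$.

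Both systems have good sets, so they satisfy Assumption~\ref{as-sc}, and both have at most $n$ inputs. Finally, a class containing every $T_t$ contains every $D_t$, so types II and III are covered.
\end{proof}

\begin{remark}
The construction for dense blocks can be applied to any red--blue bipartite graph with $\nu$ vertices on each side. The optimum for $c^0$ equals $\lambda_0$ exactly when some perfect matching has $\rho$ red edges. A deterministic version of Theorem~\ref{thm-alg}, even for fork rank one, would therefore solve bipartite Exact Matching in deterministic polynomial time. That problem has long been a test case for derandomization \cite{MVV}, and a deterministic algorithm is announced in \cite{Du}. We do not use that result, and we do not know how to derandomize the test of (\ref{eq-phi}).
\end{remark}

\subsection{Optimality of the exponent}

By the sparsification lemma \cite{IPZ}, the randomized exponential time hypothesis implies the following. For some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT in time $O(2^{\varepsilon\ell})$, where $\ell$ is the number of variables plus clauses.

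\begin{theorem}\label{thm-eth}
Under this hypothesis, there is no function $f$ for which ${\cal P}_1$ is solvable in randomized time $f(h)(n+m)^{o(h)}$, where $h=h(\Bs)$.
\end{theorem}

\begin{proof}
We start from the usual encoding of 3-SAT as a subset sum, with one decimal digit for each variable and each clause. Each literal gives an item with digit $1$ at its variable and at the clauses containing it. Each clause gives two more items, with digit $1$ at that clause only. The target has digit $1$ at each variable and $3$ at each clause. No carries can occur, and some set of items sums to the target exactly when the formula is satisfiable.

Fix $q$, and cut the $\ell$ digits into $q$ blocks of at most $\lceil\ell/q\rceil$ digits. Each item becomes a nonzero vector $a\in\mathbb Z_{\ge0}^q$, and the target becomes a vector $b$. All entries are below $10^{\lceil\ell/q\rceil}$.

For each item $a$, put into $H$ a separate cycle of length $2\sum_la_l$. A cycle of length two is a pair of parallel edges. The cycle has two perfect matchings. In one of them, give $a_l$ edges the color $l$, for $l=1,\dots,q$. Give all edges of the other the color $0$. Let $b_0=|J|-\sum_{l=1}^qb_l$. This is nonnegative, since the sum of all items is at least the target in every digit. For $l=0,\dots,q$, create $b_l$ inputs adjacent to exactly the edges of color $l$.

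There are $|J|$ inputs in total. So a perfect matching is good exactly when it has $b_l$ edges of each color $l$, that is, when the items it selects sum to $b$. By Lemma~\ref{lem-gadget}, solving ${\cal P}_1$ decides the formula. The matrix $C$ has at most $q+1$ different columns, so $h\le q+1$. Also $n+m=O(\ell q\,10^{\lceil\ell/q\rceil})$. For a large enough constant $q$, the assumed algorithm would decide 3-SAT in time $O(2^{\varepsilon\ell})$.
\end{proof}

\section{Illustrative example}

Consider six states with the edges
\begin{gather*}
x_1\leftrightarrow x_2,\qquad x_3\leftrightarrow x_4,\\
x_2\to x_5,\quad x_4\to x_5,\quad x_1\to x_6,\quad x_3\to x_6 .
\end{gather*}
The source SCCs are $\{x_1,x_2\}$ and $\{x_3,x_4\}$. Input $u_1$ has links into $x_1$ and $x_4$, and input $u_2$ has links into $x_2$ and $x_3$. These four links are shared, and each costs $1$. A dedicated input $u_3$ has a link of cost $5$ into $x_1$.

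Take $k=2$. Assigning $1/2$ to every state edge and every shared link satisfies (\ref{c1})--(\ref{c4}) with $z=0$. Thus the LP relaxation, with no variables fixed, has a solution of cost $2$.

In the relaxed system, a full matching of size $2$ actuates either $\{x_1,x_4\}$ or $\{x_2,x_3\}$. There are three such matchings. Two have cost $2$, with $S=\{x_1,x_4\}$ and $S=\{x_2,x_3\}$. The third uses $u_3$, has cost $6$, and has $S=\{x_4\}$.

The nonempty closed sets of $\Bs$ are $\{u_1\}$, $\{u_2\}$, and $\{u_1,u_2\}$. For $S=\{x_1,x_4\}$, only $\{u_1\}$ has $\delta_S>0$, so (\ref{eq-chain}) gives $1-1=0$. The set $\{x_2,x_3\}$ is cancelled in the same way, while $\{x_4\}$ survives. Hence the optimum of ${\cal P}_3$ for $k=2$ is $6$, attained by $\{(u_3,x_1),(u_1,x_4)\}$. For $k=3$ it drops to $3$, attained by $\{(u_1,x_1),(u_2,x_2),(u_2,x_3)\}$.

Longer chains prevent a candidate from being subtracted too often. For $S=\{x_1,\dots,x_4\}$, all three closed sets have $\delta_S>0$. The two chains of length two restore the correct value $1-3+2=0$.

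\section{Conclusions}

We have classified all hereditary constraints on the pattern of shared inputs for three input link selection problems. LP formulations of polynomial size exist exactly when some fork matrix and some dense block are excluded. Unless NP equals RP, the sparsest selection is solvable in randomized polynomial time exactly when some fork matrix and some staircase are excluded. The same boundary holds for the two weighted problems with polynomially bounded integer costs under Assumption~\ref{as-cost}. Randomized polynomial solvability thus reaches strictly beyond the LP-based method.

Two questions remain. One is whether Theorem~\ref{thm-alg} can be made deterministic, or polynomial in $\log W$. The other is to classify finer constraints that also record which group each row of the shared pattern belongs to.

\end{document}
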